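\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tri}{\stackrel{\triangle}{=}}
\newcommand{\vq}{\overrightarrow q}
\newcommand{\Rc}{\overrightarrow R_{0,n}}
\newcommand{\Rt}{R^{\rm tilt}_{0,n}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\sR}{\mathsf R}
\newcommand{\sD}{\mathsf D}

\title{\LARGE\bf Rate Loss of Exponentially Tilted Causal Reconstruction Kernels on Abstract Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charalambous, Stavrou and Kourtellaris proposed a product of exponentially tilted kernels as the optimal reconstruction kernel of the causal rate distortion function. Their formula is known to be inexact in general. Here its worst-case rate loss is found when the single letter distortion is a power $r\ge1$ of a metric. For a family of finite stationary Markov sources with a two-valued distortion, the causal rate distortion function tends to zero, while every such product needs $(1-\delta-o(1))\log|\cY|$ nats at error frequency $\delta$, where $\cY$ is the reconstruction alphabet. On a compact metric alphabet common to source and reconstruction, the loss of the best product is bounded over all sources if and only if the alphabet is doubling. Under Hamming distortion on $N$ letters, the products that satisfy the Kuhn--Tucker conditions at every stage have worst-case loss $\frac12\log(N/\log N)$, to within $3$ nats.
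\end{abstract}

\section{INTRODUCTION}

\noindent The subject of this paper is the accuracy of a closed form solution to the causal rate distortion problem. A source $X^n\tri\{X_0,\ldots,X_n\}$ is reconstructed as $Y^n\tri\{Y_0,\ldots,Y_n\}$ through a causal kernel
\begin{align}
\vq(dy^n;x^n)=\otimes_{i=0}^n q_i(dy_i;y^{i-1},x^i).\label{causal}
\end{align}
The rate and the distortion of this kernel are
\begin{align*}
\sR(\vq)\tri\frac{I(X^n;Y^n)}{n+1},\quad
\sD(\vq)\tri\frac{\sum_{i=0}^nE\rho(X_i,Y_i)}{n+1}.
\end{align*}
The causal rate distortion function \cite{GP,CSK} is
\begin{align}
\Rc(D)\tri\inf\{\sR(\vq):\sD(\vq)\le D\}.\label{crdf}
\end{align}
It is asserted in \cite[Sec.~IV]{CSK} that the infimum is attained by
\begin{align}
q_i(dy_i;y^{i-1},x_i)=\frac{e^{s\rho(x_i,y_i)}\nu_i(dy_i;y^{i-1})}{\int_{\cY}e^{s\rho(x_i,y)}\nu_i(dy;y^{i-1})},\label{tilt}
\end{align}
where $s\le0$ and $\nu_i$ is the resulting conditional distribution of $Y_i$ given $Y^{i-1}$. The same form is used for stationary problems in \cite{CSA,SKC}.

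Formula (\ref{tilt}) is correct for independent sources. In general the exponent needs a further term, which is computed backwards in time \cite{SCCL,SSM}, and evaluating the optimum leads to dynamic programming over posterior distributions \cite{HCS}. Derpich \cite{Der} pointed out that the optimal kernel of a higher order Markov source depends on past source letters. Stavrou, Tanaka and Tatikonda \cite{STT} gave a Gaussian counterexample to stagewise reverse water-filling. These works do not determine how much rate (\ref{tilt}) can lose. Bounds that are uniform over sources are classical for dithered quantizers \cite{Ziv,ZF}. We know of no earlier bound of this kind for the stagewise optimal solutions of (\ref{tilt}), and of no worst-case lower bound that covers every choice of $s$ and $\nu_i$.

We prove the following for $\rho=d^r$, where $d$ is a metric and $r\ge1$.
\begin{enumerate}
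\item Every kernel (\ref{tilt}) with distortion $D$ loses at most $(3^r-1)|s|D$, and the constant is sharp (Theorems~\ref{slope} and \ref{fail}).
\item The form (\ref{tilt}) can lose almost the entire rate $\log|\cY|$, whatever $s$ and $\nu_i$ are. This happens for finite stationary Markov sources whose causal rate distortion function is nearly zero (Theorem~\ref{fail}).
\item If $\cX=\cY$ is compact with doubling constant $\Lambda\le\infty$, the worst-case loss of the best kernel (\ref{tilt}) lies between $c_r\log\Lambda-1$ and $4(3^r-1)(1+\log\Lambda)$, where $c_r>0$ depends only on $r$ (Corollary~\ref{dich}). The upper bound needs no backward recursion.
\item Under Hamming distortion on $N$ letters, the stagewise optimal solutions of (\ref{tilt}) have worst-case loss within $3$ nats of $\frac12\log(N/\log N)$ (Theorem~\ref{ham}). For first order Markov sources and $D>0$, a free choice of $s$ and $\nu_i$ reduces the Hamming loss to at most one bit (Theorem~\ref{onebit}).
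\end{enumerate}

\section{PROBLEM FORMULATION}

This section defines the kernels to be compared. The alphabets $\cX,\cY$ are closed subsets of a complete separable metric space with metric $d$, and $\rho\tri d^r$ with $r\ge1$. Measures are countably additive, logarithms are natural, and $h$ is the binary entropy. The source is unaffected by the reconstruction, so $I(X^n;Y^n)$ equals the directed information used in \cite{CSK}. Dropping the restriction (\ref{causal}) from (\ref{crdf}) gives the classical function $R_{0,n}(D)\le\Rc(D)$.

\subsection{Tilted Kernels and Their Rate Loss}

\begin{definition}\label{def}
\begin{enumerate}
\item The {\it rate loss} of a causal kernel of finite rate is $\sR(\vq)-\Rc(\sD(\vq))$.
\item A {\it tilted kernel} is a product of kernels (\ref{tilt}), with any $s\le0$ and any stochastic kernels $\nu_i$. The infimum of $\sR(\vq)$ over tilted kernels with $\sD(\vq)\le D$ is denoted by $\Rt(D)$.
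\item Let $Z_i(x)$ be the denominator of (\ref{tilt}), and let $p_i$ be the conditional law of $X_i$ given $Y^{i-1}=y^{i-1}$. A tilted kernel with $s<0$ is a {\it Kuhn--Tucker kernel} if, for every $i$ and almost every $y^{i-1}$,
\begin{align}
c_i(y)\tri\int_{\cX}\frac{e^{s\rho(x,y)}}{Z_i(x)}\,p_i(dx)\le1,\quad\forall y\in\cY.\label{KT}
\end{align}
\end{enumerate}
\end{definition}

Condition (\ref{KT}) is the classical condition \cite{Ber,Csi} for stage $i$ to minimize information plus $|s|$ times distortion, given the earlier reconstructions. Lower bounds on $\Rt$ apply to every solution of the implicit formula of \cite{CSK}. The next lemma shows that Kuhn--Tucker kernels are such solutions.

\begin{lemma}\label{exist}
For a Kuhn--Tucker kernel, $\nu_i$ is the conditional law of $Y_i$ given $Y^{i-1}$. If $\cX$ and $\cY$ are compact, a Kuhn--Tucker kernel exists for every source and every $s<0$.
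\end{lemma}
\noindent{Proof.} The conditional law of $Y_i$ is $c_i\,d\nu_i$. It has mass one, so (\ref{KT}) forces $c_i=1$, $\nu_i$-a.e.

For existence, put
\[
\Phi(p,\nu)\tri-\int\log\Big(\int e^{s\rho(x,y)}\nu(dy)\Big)p(dx).
\]
This is a continuous function on a product of compact metrizable spaces, so it has a minimizer $\nu(p)$ that is Borel in $p$ \cite[Prop.~7.33]{BS}. The derivative of $\Phi(p_i,\cdot)$ at $\nu_i$ towards the point mass at $y$ is $1-c_i(y)$. Hence the recursive choice $\nu_i=\nu(p_i)$ satisfies (\ref{KT}). $\bullet$

\subsection{Two-Valued Distortion and Information Inequalities}

Suppose that the alphabets are finite and that $\rho$ takes two values $\rho_0<\rho_1$. Say that $y$ {\it matches} $x$, written $y\sim x$, if $\rho(x,y)=\rho_0$. Suppressing $i$ and $y^{i-1}$, put
\[
\kappa\tri e^{|s|(\rho_1-\rho_0)},\qquad u(y)\tri(\kappa-1)\nu(y),
\]
and $z(x)\tri1+\sum_{y\sim x}u(y)$. Then (\ref{tilt}) becomes
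\begin{align}
q(y;x)=\frac{\nu(y)+u(y)1\{y\sim x\}}{z(x)}.\label{two}
\end{align}
Thus a mismatch has probability at most $1/z(x)$. Condition (\ref{KT}) becomes
\begin{align}
\sum_x\frac{p(x)}{z(x)}+(\kappa-1)\sum_{x:\,y\sim x}\frac{p(x)}{z(x)}\le1,\quad\forall y.\label{KTtwo}
\end{align}

Two standard inequalities are used in the lower bounds. If $A_1,\ldots,A_m$ are conditionally independent given $V$, then
\begin{align}
I(A_1,\ldots,A_m;Y|V)\ge\sum_jI(A_j;Y|V).\label{super}
\end{align}
Suppose next that an event ${\cal E}$, determined by $(X,Y,V)$, has probability at most $1/M$ under $P_VP_{X|V}P_{Y|V}$. Data processing for relative entropy gives Fano's inequality in the form
\begin{align}
I(X;Y|V)\ge P({\cal E})\log M-\log2.\label{fano}
\end{align}

\section{SHARP RATE LOSS OF TILTED KERNELS ON METRIC ALPHABETS}

In this section the loss is bounded in terms of the multiplier $s$. A source is then constructed which attains the bound asymptotically and on which all tilted kernels fail.

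\subsection{Upper Bound}

The proof conditions on a competing reconstruction, as in \cite{Ziv,ZF}. It also uses the cancellation of normalizing constants in a symmetrized relative entropy, as in \cite{Ami}.

\begin{theorem}\label{slope}
For every source and every tilted kernel with $\sD(\vq)\le D<\infty$,
\begin{align}
\sR(\vq)\le R_{0,n}(D)+(3^r-1)|s|D.\label{slopeb}
\end{align}
\end{theorem}
\noindent{Proof.} Let $W^n$ be any reconstruction, possibly non-causal, with distortion at most $D$. Take it conditionally independent of $Y^n$ given $X^n$, and put $S_i\tri(W^n,Y^{i-1})$. Given $(X^n,S_i)$, the law of $Y_i$ is $q_{X_i}$, where $q_x\tri q_i(\cdot;Y^{i-1},x)$. The chain rule gives
\begin{align}
I(X^n;Y^n)\le I(X^n;W^n)+\sum_{i=0}^nI(X_i;Y_i|S_i).\label{chain}
\end{align}
Given $S_i$, let $X_i'$ have the same law as $X_i$ and be independent of $(X_i,Y_i)$. Then $(X_i',W_i)$ has the law of $(X_i,W_i)$. By the triangle inequality and convexity,
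\begin{align}
E\rho(X_i',Y_i)\le3^{r-1}\big(2E\rho(X_i,W_i)+E\rho(X_i,Y_i)\big),\label{tri}
\end{align}
which is finite.

The normalizing constants cancel in
\begin{align*}
&\mathbb D(q_x\|q_{x'})+\mathbb D(q_{x'}\|q_x)\\
&\qquad=|s|\int\big(\rho(x',y)-\rho(x,y)\big)(q_x-q_{x'})(dy).
\end{align*}
Convexity of relative entropy and conditional exchangeability of $X_i,X_i'$ therefore give
\begin{align*}
I(X_i;Y_i|S_i)&\le E\,\mathbb D(q_{X_i}\|q_{X_i'})\\
&=|s|\,E\{\rho(X_i',Y_i)-\rho(X_i,Y_i)\}.
\end{align*}
By (\ref{tri}), the average of the right side over $i$ is at most $(3^r-1)|s|D$. Substitute in (\ref{chain}) and take the infimum over $W^n$. $\bullet$

\subsection{A Markov Source on Which Every Tilted Kernel Fails}

\begin{theorem}\label{fail}
Let $k\ge4$ be an integer and $M\tri2^{2^k}$. There are finite alphabets with $|\cY|=8^kM$, a metric with values in $\{1,3\}$ on $\cX\times\cY$, and a stationary Markov source with positive transition probabilities, such that the following hold for all $n\ge4^k$.
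\begin{enumerate}
\item $\Rc(D)\le3\cdot2^{-k}$ for every $D\ge1$.
\item If $0\le\delta\le1$ and $D=1+(3^r-1)\delta$, then
\[
\Rt(D)\ge(1-\delta)\log M-7\log2.
\]
\item Some Kuhn--Tucker kernel has rate loss $(1-o(1))(3^r-1)|s|\sD(\vq)$ as $k\to\infty$.
\end{enumerate}
\end{theorem}
\noindent{Proof.} Put $K\tri8^k$ and $\epsilon\tri4^{-k}$, and note that $K$ divides $M$. Let $\cX\tri\mathbb Z_M^K$, with coordinates $x(j)$ indexed by $j\in\mathbb Z_K$, and let $\cY\tri\mathbb Z_K\times\mathbb Z_M$. The letter $(j,b)$ matches $x$ if $x(j)=b$. Thus the task is to report any one coordinate correctly. Give matching pairs distance $1$, other pairs in $\cX\times\cY$ distance $3$, and distinct letters of the same alphabet distance $2$. This is a metric.

Define $g:\cX\to\cY$ by
\[
g(x)\tri(j,x(j)),\qquad j=\sum_lx(l)\bmod K.
\]
All fibers of $g$ have the same size. Let $B_0$ be uniform on $\cY$. At each step, $B_i$ is redrawn uniformly with probability $\epsilon$ and otherwise equals $B_{i-1}$. Given this chain, let the $X_i$ be independent and uniform on $g^{-1}(B_i)$. Since $B_i=g(X_i)$, the source is stationary and Markov, with positive transition probabilities.

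1) The causal reconstruction $Y_i=B_i$ has distortion $1$. Its rate is
\[
\frac{H(B^n)}{n+1}\le h(\epsilon)+2\epsilon\log(KM)\le3\cdot2^{-k}.
\]

2) We show that a tilted kernel rarely finds $B_i$.

{\it One stage.} Fix $\nu$ and $\kappa$. The kernel (\ref{two}) can be realized by a race of exponential clocks, a classical representation of such choice probabilities \cite{Yel}. Take independent unit exponentials $\xi_*$ and $\xi_j$, $j\in\mathbb Z_K$, and an independent $Y_*$ with law $\nu$. Contestant $*$ finishes at time $\xi_*$. Contestant $j$ finishes at time $\xi_j/u(j,x(j))$, which may be infinite. The output is $Y_*$ if $*$ wins, and $(j,x(j))$ if $j$ wins. With the same clocks and the same $Y_*$, two inputs that differ only in coordinate $j$ give the same output unless $j$ wins one of the two races.

Let $B=(J,b)$ be uniform on $\cY$, and given $B$ let $J'$ be uniform on $\mathbb Z_K\setminus\{J\}$. Form three inputs, independently of the clocks and of $Y_*$:
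\begin{itemize}
\item $X^{(0)}$ is uniform on $\cX$ and independent of $(B,J')$;
\item $X^{(1)}$ is $X^{(0)}$ with coordinate $J$ replaced by $b$;
\item $X^{(2)}$ is $X^{(1)}$ with coordinate $J'$ redrawn uniformly among the values that make the coordinate sum congruent to $J$ modulo $K$.
\end{itemize}
Each of $X^{(0)}$ and $X^{(1)}$ is independent of $(J,J')$. So each of the events that $J$ wins race $0$, that $J$ wins race $1$, and that $J'$ wins race $1$ has probability at most $1/K$. Given $(B,J')$, the input $X^{(2)}$ is uniform on $g^{-1}(B)$. Hence, given $(B,X^{(2)})$, the index $J'$ is still uniform on $K-1$ values, and it wins race $2$ with probability at most $1/(K-1)$.

The outputs of races $0$ and $2$ therefore differ with probability at most $5/K$, and the first of them is independent of $B$. Write $\omega$ for the uniform law on $\cY$. We have shown that, for uniform $X$ and any kernel (\ref{two}), the law of $(g(X),Y)$ is within $5/K$ in total variation of a product measure with first factor $\omega$.

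{\it Several stages.} Let $\tau_i$ be the total variation distance from the law of $(B_i,Y^i)$ to the set of product measures with first factor $\omega$, and put $\tau_{-1}=0$. This set is convex. Because of the redrawing, the law of $(B_i,Y^{i-1})$ is within $(1-\epsilon)\tau_{i-1}$ of such a product.

Apply to both measures the channel that draws $X_i$ uniformly from $g^{-1}(B_i)$ and then appends $Y_i$. Their distance does not increase. Under the product measure, the one stage estimate holds for each $y^{i-1}$. Hence
\[
\tau_i\le(1-\epsilon)\tau_{i-1}+5/K,
\]
and consequently
\begin{align}
P(Y_i=B_i)\le\frac1{KM}+\frac5{\epsilon K}\le6\cdot2^{-k}.\label{rare}
\end{align}

{\it The rate.} Given $B^n$, every coordinate of $X_i$ other than the one named by $B_i$ is uniform on $\mathbb Z_M$. So a fixed $y\ne B_i$ matches $X_i$ with conditional probability at most $1/M$. Since $B^n$ is a function of $X^n$, (\ref{super}) and (\ref{fano}) give
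\begin{align*}
I(X^n;Y^n)&\ge\sum_iI(X_i;Y_i|B^n)\\
&\ge\sum_i\big(P(Y_i\sim X_i,Y_i\ne B_i)\log M-\log2\big).
\end{align*}
The average mismatch probability is at most $\delta$. Now use (\ref{rare}) and $2^{-k}\log M=\log2$.

3) Take a Kuhn--Tucker kernel with $\kappa=1+M\log M$. Each $x$ has $K$ matches, so summing (\ref{KTtwo}) over $y$ gives
\[
\sum_x\frac{p(x)}{z(x)}\le\frac M{\kappa-1}=\frac1{\log M}.
\]
Its mismatch frequency is thus at most $1/\log M$, and $\sD(\vq)\to1$. By 1) and 2) its loss is at least $\log M-O(1)$. On the other hand, $(3^r-1)|s|=\log\kappa=(1+o(1))\log M$. Together with (\ref{slopeb}), this proves 3). $\bullet$

Here $\log M=\log|\cY|-O(\log\log|\cY|)$. Reporting $X_i(0)$ at a fraction $1-\delta$ of the times costs at most $(1-\delta)\log M$. So no tilted kernel saves more than $7$ bits over a scheme that ignores the memory of the source.

\section{NECESSARY AND SUFFICIENT CONDITION FOR BOUNDED RATE LOSS}

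In this section $\cX=\cY$ is fixed, and the worst case is taken over sources. The {\it doubling constant} $\Lambda\in\{1,2,\ldots,\infty\}$ is the least number such that every closed ball in $\cX$ can be covered by $\Lambda$ closed balls of half the radius. For any norm on $\mathbb R^p$, comparison of volumes gives $\Lambda\le5^p$.

\subsection{Sufficiency}

\begin{theorem}\label{dbl}
Suppose $\Lambda<\infty$. For every source, every Kuhn--Tucker kernel satisfies $|s|\sD(\vq)\le4(1+\log\Lambda)$ and
\[
\sR(\vq)\le R_{0,n}(\sD(\vq))+4(3^r-1)(1+\log\Lambda).
\]
\end{theorem}
\noindent{Proof.} Fix $y^{i-1}$, $y\in\cY$ and $t>0$. Cover the set $A\tri\{x:t\le d(x,y)\le2t\}$ by $\Lambda^2$ balls of radius $t/2$. If $x\in A$ lies in the ball with center $y'$, then $\rho(x,y)-\rho(x,y')\ge t^r/2$. Applying (\ref{KT}) at each center gives
\[
\int_A\frac{e^{s\rho(x,y)}}{Z_i(x)}\,p_i(dx)\le\Lambda^2e^{-|s|t^r/2}.
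\]
Integrating over $\nu_i(dy;y^{i-1})$ and over $y^{i-1}$ gives the same bound for $P(t\le d(X_i,Y_i)\le2t)$. Sum over the radii $2^jt$, $j\ge0$, and use $2^{jr}\ge j+1$. With $v=|s|t^r$, this yields
\[
P\big(|s|\rho(X_i,Y_i)\ge v\big)\le\frac{\Lambda^2}{e^{v/2}-1}.
\]
Integrate in $v$, using the bound $1$ for $v\le2\log(1+\Lambda^2)$:
\begin{align*}
|s|E\rho(X_i,Y_i)&\le2\log(1+\Lambda^2)+2\Lambda^2\log(1+\Lambda^{-2})\\
&\le4(1+\log\Lambda).
\end{align*}
The bound on the rate follows from Theorem~\ref{slope}. $\bullet$

\subsection{Necessity}

In the next source, an earlier letter decides which later letters are worth reproducing. The kernel (\ref{tilt}) has access to that letter only through its own past outputs, for which it has to pay.

\begin{theorem}\label{nec}
There is $c_r>0$, depending only on $r$, with the following property. For every positive integer $N\le\Lambda$ there are a stationary ergodic source with finitely many values in $\cX$, and a level $D>0$, such that
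\[
\liminf_{n\to\infty}\big(\Rt(D)-\Rc(D)\big)\ge c_r\log N-1.
\]
\end{theorem}
\noindent{Proof.} Fix a prime $m\ge12\cdot8^r$, and put $b\tri m^2+m+2$ and $c_r\tri1/(4b)$. If $N\le m$, the right side is negative and a constant source suffices. Otherwise let $M=m^l$ be the largest power of $m$ with $M<N$, so that $M\ge N/m$.

Some ball, of radius $2a$ say, cannot be covered by $M$ balls of radius $a$. Choosing points greedily gives a set $T$ of $M+1$ points with mutual distances in $[a,4a]$. Identify $T$ with $\mathbb F_m^l\cup\{\#\}$.

{\it The source.} Let $U_0,\ldots,U_m$ be independent and uniform on $\mathbb F_m^l$. For $1\le j\le m$, let $F_j$ be the event $\langle U_0,U_j\rangle=1$. Put $V_j\tri0$ on $F_j$ and $V_j\tri U_j$ otherwise. A block consists of $\#,U_0,U_1,\ldots,U_m$, followed by $m$ copies of each of $V_1,\ldots,V_m$. It has length $b$. Concatenating independent blocks with a uniform random phase gives a stationary ergodic source. Put $D\tri3(4a)^r/b$.

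{\it A causal reconstruction.} Output $0$ until the first $\#$. From then on, output $0$ in place of $U_0$ and $V_j$ in place of $U_j$, and copy all other letters. Since $P(F_j)=(1-1/M)/m$, there are at most two errors per block on average. The distortion is thus at most $D$ for large $n$. Also $H(V_j)\le\log2+(1-P(F_j))\log M$. Hence
\begin{align}
\limsup_n\,b\,\Rc(D)\le(m-1)\log M+m.\label{necup}
\end{align}

{\it One block under a tilted kernel.} Take a tilted kernel with distortion at most $D$. Let $\hat X_i$ be a point of $T$ nearest to $Y_i$, and call $\hat X_i\ne X_i$ an error. An error implies $d(X_i,Y_i)\ge a/2$. So the expected total number of errors is at most
\begin{align}
3\cdot8^r(n+1)/b\le m(n+1)/(4b).\label{errs}
\end{align}

Condition on the phase, and fix a block contained in $\{0,\ldots,n\}$. Let $\eta$ be its expected number of errors, and put $I_0\tri I(U_0;Y^n)$. For $j\ge1$, let $A_j$ be the event of an error at the position of $U_j$, and let $S$ be the reconstruction before that position. Then $U_j$ is independent of $(U_0,S)$. By (\ref{tilt}), $P(A_j|U_0,S,U_j)$ is a function $\phi(S,U_j)$.

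Call $U_0$ {\it exposed} if $P_{U_0|S}(U_0|S)>M^{-1/2}$. The variable $\log(MP_{U_0|S}(U_0|S))$ has mean $I(U_0;S)\le I_0$. Its negative part has mean at most $1$, because $\log t\le t$. So exposure has probability at most
\[
\beta\tri\min\{1,\,2(I_0+1)/\log M\}.
\]

When $U_0$ is not exposed, we use the second moment argument of the leftover hash lemma \cite{ILL}. Fix a value of $S$. Let $w(v)$ equal $P(U_0=v|S)$ if this is at most $M^{-1/2}$, and $0$ otherwise. Put
\[
\psi\tri\sum_vw(v)1\{\langle v,U_j\rangle=1\}.
\]
Any two events in this sum are independent or disjoint, and each has probability at most $1/m$. So $\psi$ has mean at most $1/m$ and variance at most $\sum_vw(v)^2\le M^{-1/2}$. Since $0\le\phi\le1$,
\[
E\{\phi\psi|S\}\le E\{\phi|S\}/m+M^{-1/4}.
\]
Exposure and $F_j$ occur together with probability at most $\beta/m$, by the independence of $U_j$. Therefore
\begin{align}
P(A_j\cap F_j)\le\frac{P(A_j)+\beta}m+M^{-1/4}.\label{hash}
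\end{align}

Among the $m$ copies of $V_j$, select a position with the least error probability. Form the list of the two values of $\hat X$ at that position and at the position of $U_j$. The list contains $U_j$ unless $A_j\cap F_j$ occurs or the selected position is in error. By (\ref{hash}), the probabilities that the $m$ lists fail add up to at most
\[
\eta/m+\beta+mM^{-1/4}.
\]
Apply (\ref{fano}) to each list, with $M/2$ in place of $M$. Use also $\beta\log M\le\frac12\log M+I_0+1$ and $M^{-1/4}\log M\le4/e$. This gives
\begin{align}
\sum_{j=0}^mI(U_j;Y^n)\ge\Big(m-\frac12-\frac\eta m\Big)\log M-4m.\label{block}
\end{align}

{\it Summation.} The output depends on the phase and on the variables $U_j$ only through $X^n$. So $I(X^n;Y^n)$ is at least the conditional information, given the phase, between $Y^n$ and the variables $U_j$ of all complete blocks. There are $(n+1)/b+O(1)$ such blocks. By (\ref{super}), (\ref{block}) and (\ref{errs}),
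\[
\liminf_n\,b\,\Rt(D)\ge(m-\tfrac34)\log M-4m.
\]
Subtracting (\ref{necup}) and dividing by $b$ leaves $(\frac14\log M-5m)/b\ge c_r\log N-1$. $\bullet$

\begin{corollary}\label{dich}
Let $\cX=\cY$ be compact. Let $L$ be the supremum of $\Rt(D)-\Rc(D)$ over all sources, all $n$ and all $D>0$. Then
\[
c_r\log\Lambda-1\le L\le4(3^r-1)(1+\log\Lambda).
\]
In particular, $L$ is finite if and only if $\Lambda$ is finite.
\end{corollary}
\noindent{Proof.} The lower bound is Theorem~\ref{nec}. For the upper bound, let $\Lambda<\infty$ and take a Kuhn--Tucker kernel with $|s|=4(1+\log\Lambda)/D$, which exists by Lemma~\ref{exist}. Its distortion is at most $D$ by Theorem~\ref{dbl}. Now apply Theorem~\ref{slope}. $\bullet$

\section{RATE LOSS UNDER HAMMING DISTORTION}

In this section $\cX=\cY$ has $N\ge2$ letters and $\rho(x,y)=1\{x\ne y\}$. The kernel (\ref{two}) then copies $x$ with probability $u(x)/(1+u(x))$, and otherwise draws its output from $\nu$. The one stage problem was solved by Erokhin \cite{Ero}. Put
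\[
\ell\tri\log(N/\log N).
\]

\begin{theorem}\label{ham}
\begin{enumerate}
\item For every source and every $n$, every Kuhn--Tucker kernel has rate loss at most $\ell/2+3$.
\item For every $\eta>0$ there is a stationary Markov source with positive transition probabilities such that, for all large $n$:\\
a) $\Rc(1/2)\le\eta$;\\
b) every Kuhn--Tucker kernel with distortion at most $1/2$ has rate at least $\ell/2-3$;\\
c) some Kuhn--Tucker kernel has rate loss at least $\ell/2-3$.
\end{enumerate}
\end{theorem}
\noindent{Proof.} 1) Put $D\tri\sD(\vq)$. If $D=0$ the loss is zero, so assume $D>0$. Take $W^n$ and $S_i$ as in the proof of Theorem~\ref{slope}. By (\ref{chain}), it suffices to bound the average of $I(X_i;Y_i|S_i)$.

Let $F\tri1\{X_i\ne W_i\}$, let $G$ indicate that the kernel takes its copying branch at time $i$, and write $u$ for $u(X_i)$. If $F=0$, then $S_i$ determines $X_i$. If $G=0$, then $Y_i$ is an independent draw from $\nu_i$. On $\{F=G=1\}$, the conditional entropy of $X_i$ is at most its cross entropy with respect to $\nu_i$. Conditioning on $(F,G)$ therefore gives
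\begin{align}
I(X_i;Y_i|S_i)\le2\log2+E\Big\{FG\log\frac{\kappa-1}u\Big\}.\label{hamone}
\end{align}

Write $\bar E$ for expectation averaged over $i$. We have $\bar EF\le D$. An error requires $G=0$, so $\bar EG\le1-D$. Hence $\bar E\{FG\}\le\min\{D,1-D\}$. The conditional odds of $G=1$ are $u$, so $\bar E\{FG/u\}\le\bar E\{F(1-G)\}$. It follows that
\begin{align}
2\bar E\{FG\}+\bar E\{FG/u\}\le\bar E\{FG\}+\bar EF\le1.\label{budget}
\end{align}

Summing (\ref{KTtwo}) over $y$ gives $(\kappa-1)P(G=0)\le N$, and thus $\kappa-1\le N/D$. Also $\ell\ge\frac12\log N$, so $2N/\ell\le4e^\ell$. Using $\log t\le t$ with $t=\ell/(2u)$,
\[
\log\frac{\kappa-1}u\le\log\frac{2N}{\ell D}+\frac\ell{2u}\le\ell+\frac\ell{2u}+\log\frac4D.
\]
By (\ref{budget}), the average of (\ref{hamone}) is at most
\[
2\log2+\frac\ell2+\min\{D,1-D\}\log\frac4D\le\frac\ell2+3\log2+\frac1e,
\]
which is less than $\ell/2+3$.

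2) We may assume $\eta\le1/2$. If $\ell\le6$, any i.i.d.\ source of full support with a letter of probability $1/2$ suffices. So let $\ell>6$, which implies $\log N>8$.

Split the alphabet into a set $T_1$ of size $m\tri\lceil N/\log N\rceil$ and its complement $T_2$. Let $\pi$ spread mass $1/2$ uniformly over each set, and let $X_0$ have law $\pi$. With probability $\epsilon$, the next letter is drawn from $\pi$. Otherwise, a letter of $T_2$ is repeated, and a letter of $T_1$ is followed by a new uniform letter of $T_1$. This chain is stationary, with positive transition probabilities.

Let $W_i$ equal $X_i$ on $T_2$, and a fixed letter of $T_1$ otherwise. This causal reconstruction has distortion less than $1/2$ and rate at most $h(\epsilon)+(\epsilon+\frac1{n+1})\log N$. Choosing $\epsilon$ small proves a).

Put $\kappa_0\tri N-2m+1$, and first let $1<\kappa\le\kappa_0$. Suppose $p_i=\pi$, and let $\nu$ be uniform on $T_1$. Then
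\[
\frac{\pi(x)}{z(x)}=
\begin{cases}
1/(2(m+\kappa-1)),&x\in T_1,\\
1/(2(N-m)),&x\in T_2.
\end{cases}
\]
So (\ref{KTtwo}) holds, with equality on $T_1$. No other $\nu$ satisfies it, because (\ref{KTtwo}) is the first order condition for the strictly convex function $\Phi(\pi,\cdot)$. For $x\in T_2$ we have $q(\cdot;x)=\nu$, which is also the output law. Hence the posterior of $X_i$ agrees with $\pi$ on $T_2$, and $p_{i+1}=\pi$. By induction, the Kuhn--Tucker kernel uses this $\nu$ at every stage. It never outputs a letter of $T_2$ and sometimes errs on $T_1$, so its distortion exceeds $1/2$.

Now let $\kappa\ge\kappa_0$. Summing (\ref{KTtwo}) over $y\in T_1$ gives
\[
P(X_i\in T_1,\,Y_i\ne X_i)\le\frac m{N-2m}.
\]
Given $W^n$, the letters that lie in $T_1$ are independent and uniform on $T_1$. By (\ref{super}) and (\ref{fano}),
\[
\sR(\vq)\ge\Big(\frac12-\frac m{N-2m}\Big)\log m-\log2\ge\frac\ell2-2.1.
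\]
The last step uses $m\le1.003N/\log N$ and $\log N>8$.

Distortion at most $1/2$ requires $\kappa>\kappa_0$, which proves b). At $\kappa=\kappa_0$ the distortion exceeds $1/2$, so by a) the loss is at least $\ell/2-2.1-\eta$. This proves c). $\bullet$

For first order Markov sources, this loss comes from the choice of $s$ and $\nu_i$ and can be removed up to one bit. The proof uses the standard elimination of past source letters, in the spirit of \cite{Wit}.

\begin{theorem}\label{onebit}
For every first order Markov source on $N$ letters with Hamming distortion, every $n$ and every $D>0$,
\[
\Rt(D)\le\Rc(D)+\log2.
\]
\end{theorem}
\noindent{Proof.} Let $W^n$ be a causal reconstruction with distortion at most $D'<D$, and fix a letter $y_*$. Put $V_i\tri W_i$ if $W_i=X_i$, and $V_i\tri y_*$ otherwise. Then $V^n$ is causal and has distortion at most $D'$. It is a function of $W^n$ and $n+1$ binary variables, so
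\[
I(X^n;V^n)\le I(X^n;W^n)+(n+1)\log2.
\]

Use $P_{V_i|X_i,V^{i-1}}$ as the kernel at stage $i$. By the Markov property and induction, the law of $(X_i,V^i)$ is unchanged for every $i$. The distortion is therefore unchanged, and the total information becomes $\sum_iI(X_i;V_i|V^{i-1})\le I(X^n;V^n)$.

For each history, this kernel copies $x$ with some probability $a(x)$ and otherwise outputs $y_*$. For large $\kappa$ and $x\ne y_*$, set
\[
\nu_i(x)\tri\frac1{\kappa-1}\min\Big\{\frac{a(x)}{1-a(x)},\sqrt\kappa\Big\},
\]
and put the remaining mass on $y_*$. As $\kappa\to\infty$, the tilted kernels (\ref{two}) converge to the given ones. Rate and distortion converge as well, since the alphabets are finite. Hence $\Rt(D)\le\Rc(D')+\log2$. Finally let $D'\uparrow D$. The function $\Rc$ is finite and convex, so it is continuous at $D>0$. $\bullet$

In particular, the source in Theorem~\ref{nec} cannot be required to be first order Markov on every alphabet.

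\section{CONCLUSION AND FUTURE WORK}

\subsection{Conclusion}
The product formula of \cite{CSK} can be improved by almost the whole rate $\log|\cY|$, even for finite stationary Markov sources and even after its parameters are optimized. On a common compact metric alphabet, its worst-case loss is finite exactly when the alphabet is doubling. Under Hamming distortion, the worst-case loss of its Kuhn--Tucker solutions is $\frac12\log N-\frac12\log\log N+O(1)$.

\subsection{Future Work}
The two coefficients of $\log\Lambda$ in Corollary~\ref{dich} are far apart. Also, the kernels of Theorem~\ref{onebit} need not have $\nu_i$ as their output law. We do not know whether a bound independent of $N$ survives when this is required but (\ref{KT}) is not.

\begin{thebibliography}{99}

\bibitem{GP} A.~K. Gorbunov and M.~S. Pinsker, ``Nonanticipatory and prognostic epsilon entropies and message generation rates,'' {\it Probl. Inf. Transm.}, vol.~9, no.~3, pp.~184--191, 1973.

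\bibitem{CSK} C.~D. Charalambous, P.~A. Stavrou and C.~K. Kourtellaris, ``Causal rate distortion function on abstract alphabets and optimal reconstruction kernel,'' arXiv:1102.3294, 2011.

\bibitem{CSA} C.~D. Charalambous, P.~A. Stavrou and N.~U. Ahmed, ``Nonanticipative rate distortion function and relations to filtering theory,'' {\it IEEE Trans. Autom. Control}, vol.~59, no.~4, pp.~937--952, 2014.

\bibitem{SKC} P.~A. Stavrou, C.~K. Kourtellaris and C.~D. Charalambous, ``Information nonanticipative rate distortion function and its applications,'' arXiv:1405.1593, 2014.

\bibitem{SCCL} P.~A. Stavrou, T.~Charalambous, C.~D. Charalambous and S.~Loyka, ``Optimal estimation via nonanticipative rate distortion function and applications to time-varying Gauss--Markov processes,'' {\it SIAM J. Control Optim.}, vol.~56, no.~5, pp.~3731--3765, 2018.

\bibitem{SSM} J.~Steiner, C.~Stewart and F.~Mat\v{e}jka, ``Rational inattention dynamics: Inertia and delay in decision-making,'' {\it Econometrica}, vol.~85, no.~2, 2017.

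\bibitem{HCS} Z.~He, C.~D. Charalambous and P.~A. Stavrou, ``A new finite-horizon dynamic programming analysis of nonanticipative rate-distortion function for Markov sources,'' arXiv:2411.11698, 2024.

\bibitem{Der} M.~S. Derpich, ``The structure of the realizations of the causal information rate-distortion function for Markovian sources: Realizations with densities,'' arXiv:1809.05968, 2018.

\bibitem{STT} P.~A. Stavrou, T.~Tanaka and S.~Tatikonda, ``The time-invariant multidimensional Gaussian sequential rate-distortion problem revisited,'' arXiv:1711.09853, 2017.

\bibitem{Ziv} J.~Ziv, ``On universal quantization,'' {\it IEEE Trans. Inf. Theory}, vol.~31, no.~3, 1985.

\bibitem{ZF} R.~Zamir and M.~Feder, ``On universal quantization by randomized uniform/lattice quantizers,'' {\it IEEE Trans. Inf. Theory}, vol.~38, no.~2, 1992.

\bibitem{Ber} T.~Berger, {\it Rate Distortion Theory: A Mathematical Basis for Data Compression}. Prentice-Hall, 1971.

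\bibitem{Csi} I.~Csisz\'ar, ``On an extremum problem of information theory,'' {\it Studia Sci. Math. Hungar.}, vol.~9, pp.~57--71, 1974.

\bibitem{BS} D.~P. Bertsekas and S.~E. Shreve, {\it Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.

\bibitem{Ami} G.~Aminian, Y.~Bu, L.~Toni, M.~Rodrigues and G.~Wornell, ``An exact characterization of the generalization error for the Gibbs algorithm,'' in {\it Proc. NeurIPS}, 2021.

\bibitem{Yel} J.~I. Yellott, ``The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution,'' {\it J. Math. Psychol.}, vol.~15, 1977.

\bibitem{ILL} R.~Impagliazzo, L.~A. Levin and M.~Luby, ``Pseudo-random generation from one-way functions,'' in {\it Proc. 21st ACM STOC}, 1989.

\bibitem{Ero} V.~Erokhin, ``$\varepsilon$-entropy of a discrete random variable,'' {\it Theory Probab. Appl.}, vol.~3, 1958.

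\bibitem{Wit} H.~S. Witsenhausen, ``On the structure of real-time source coders,'' {\it Bell Syst. Tech. J.}, vol.~58, no.~6, 1979.

\end{thebibliography}
\end{document}
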